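# Universal Consistency of Oblique Random Forests with Arbitrary Splitting Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Breiman's Forest-RC, the random forest that splits on random linear combinations of the features, is universally consistent for bounded responses. It suffices that the combinations involve all $d$ features and that the minimum leaf size $k$ satisfy $k\to\infty$ and $k/n\to0$. The result holds for CART and for every other splitting criterion, with or without the bootstrap. It needs neither balanced splits nor sample splitting.

The reason is geometric: random directions force the leaves to shrink wherever the thresholds are placed. We characterize the laws of the directions for which this happens. When the law has a bounded density, the mean diameter of $N$ leaves is $O(N^{-2/(d(d+1))})$, which gives polynomial risk bounds. This exponent is exact in the plane. In high dimension, no exponent of order larger than $d^{-6/5}$ is possible.

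## 1 Introduction

**Random forests.** A *regression tree* cuts the feature space recursively by hyperplanes and predicts by averaging the responses in each leaf. A *random forest* averages such trees, each cut being the best one along a few randomly drawn directions (see the survey [5]). Breiman [6] introduced two versions. Forest-RI draws coordinate axes. Forest-RC draws linear combinations of $L$ features, with coefficients uniform on $[-1,1]$. A basic question about either is whether it is *universally consistent*, that is, whether it converges to the regression function under every distribution.

The classical theory of partitioning estimates derives consistency from the assumption that the diameters of the leaves tend to zero [7, 11, 15]. For greedy trees this assumption is hard to check, because the CART criterion often makes *end cuts*, which remove a thin slice from a cell [7, 12]. A tree can then have many leaves, all of them long. The usual remedy is to impose *balance*, so that each child receives a fixed fraction of the points of its parent [16, 21]. It is often combined with *honesty*, under which different responses are used to choose the cuts and to predict. Breiman's trees have neither property.

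Earlier results on greedy axis-parallel forests assume an additive model [19] or a sufficient decrease of impurity [9], and counterexamples to universal consistency are known [4]. For oblique trees, the guarantees of [17] concern partitions that ignore the data, those of [10, 13] concern cuts at a possibly perturbed median, and those of [14] rely on balance and honesty. Two works are closest to ours. Zhan, Liu and Xia [22] prove consistency for continuous regression functions on a cube. Their cuts maximize the CART criterion exactly over a sphere of directions, and their approximation bound for $N$ leaves decays as $1/\log N$. Cattaneo, Chandak and Klusowski [8] allow a restricted search, with bounds for sums of ridge functions that depend on how much of the optimal impurity decrease the search attains. Both analyses are tied to the CART criterion. To our knowledge, the universal consistency of Forest-RC, which inspects only a few random directions per node, has remained open.

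We settle this question for $L=d$, adding to the algorithm only a minimum leaf size. Our guarantee is general in two respects. First, it holds for any way of choosing the cuts, even an adversarial one. Second, the conditions on the leaf size are just those of the $k$-nearest-neighbor rule. We also show that no criterion-free guarantee exists for $L<d$, and we bound from both sides how much end cuts can slow down the shrinking of the leaves. All proofs are in Appendix A.

## 2 Basic definitions and notations

Let $d\ge2$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of a pair $(X,Y)\in\mathbb R^d\times[0,1]$. We write $\mu$ for the law of $X$, $f(x)=\mathbb E[Y\mid X=x]$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. The closed unit ball is $\mathbb B$, and $\nu_0$ is the uniform law on the unit sphere. The positive constants $c,C$ depend only on $d$ and may change from line to line.

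For a nonempty compact convex set $K$, a unit vector $v$ and $h\ge0$, define the *cap*
$$\operatorname{Cap}(K,v,h)=\{x\in K:\langle v,x\rangle\ge\max_K\langle v,\cdot\rangle-h\}.$$
A law $\nu$ on the unit sphere is *regular* if, for every such $K$, the face $\operatorname{Cap}(K,v,0)$ is a single point for $\nu$-almost every $v$.

The exceptional directions are those at which the convex function $v\mapsto\max_K\langle v,\cdot\rangle$ is not differentiable. Hence every law with a density is regular. Taking $K$ to be a segment shows that a regular law satisfies $\nu(u^\perp)=0$ for all $u\neq0$. In the plane, a convex set has countably many edges, so the regular laws are exactly the atomless ones.

The *intrinsic volumes* of a compact convex set are denoted $V_1,\dots,V_d$, with $V_j(\emptyset)=\operatorname{diam}\emptyset=0$. We use the following standard facts [18].

- $V_j$ is nonnegative, monotone under inclusion, invariant under rigid motions and homogeneous of degree $j$. It equals the $j$-dimensional volume on sets of dimension at most $j$. In particular, $\operatorname{diam}K\le V_1(K)$ and $V_j(K)\le C(\operatorname{diam}K)^j$.
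- If $K_0\cup K_1$ is convex, then $V_j(K_0)+V_j(K_1)=V_j(K_0\cup K_1)+V_j(K_0\cap K_1)$.
- (Kubota's formula.) Up to a dimensional constant, $V_j(K)$ is the mean volume of the projection of $K$ onto a uniformly random $j$-dimensional subspace.

## 3 The oblique forest estimator

**Trees with random candidate directions.** Fix a law $\nu$ on the unit sphere and an integer $F\ge1$. Each node $\sigma$ of the infinite binary tree carries $F$ *candidate directions*. All candidates are i.i.d. with law $\nu$ and independent of the data.

The tree starts with the single cell $\mathbb R^d$. At each step, a *splitting rule* picks a leaf $\sigma$ that it has not yet examined and is shown its candidates. It either leaves the cell $A_\sigma$ whole for good, or chooses a candidate $v_\sigma$ and a threshold $t_\sigma\in\mathbb R$ and creates the cells
$$A_{\sigma0}=\{x\in A_\sigma:\langle v_\sigma,x\rangle\le t_\sigma\},\qquad A_{\sigma1}=A_\sigma\setminus A_{\sigma0}.$$
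The rule may use the candidates shown so far and any information independent of the candidates. This includes the whole sample with its responses.

**Minimum leaf size.** A tree is grown on $n$ training points, which are either the sample itself or a bootstrap resample. Points are counted with multiplicity. For $1\le k\le n$, a rule is *$k$-admissible* if

1. every cut leaves at least $k$ training points on each side, and
2. in every final leaf, no candidate allows such a cut.

Such a tree has at most $\lfloor n/k\rfloor$ leaves. Its depth may be of the same order.

**Definition of $\hat f_n$.** A tree predicts the mean training response in the leaf containing $x$. The forest $\hat f_n$ is the average of any number of such trees, each with its own candidates.

Forest-RC with minimum leaf size $k$ is the case where the rule chooses, among the allowed cuts, one that most reduces the sum of squared residuals. For $L=d$, its candidates are $U/\|U\|$ with $U$ uniform on $[-1,1]^d$. This law has a bounded density, so it is regular.

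**Remark 1.** Stopping at a node whose responses all coincide does not change the estimator. Subsampling without replacement is also covered, with $n$ replaced by the size of the subsample.

## 4 Universal consistency

Our main result is the following.

**Theorem 1.** *Let $\nu$ be regular, let $F$ be fixed, and let $k=k_n$ satisfy $k\to\infty$ and $k/n\to0$. For every law of $(X,Y)$ on $\mathbb R^d\times[0,1]$, all $k$-admissible rules and any number of trees,*
$$\mathbb E\|\hat f_n-f\|_1\to0 .$$
*In particular, Forest-RC with $L=d$ and minimum leaf size $k$ is universally consistent.*

Since both functions take values in $[0,1]$, convergence also holds in $L^2(\mu)$. For binary responses, the error of the classifier $\mathbf 1\{\hat f_n>1/2\}$ tends to the Bayes error.

The proof has two steps. We bound the risk by a purely geometric quantity, and we then show that this quantity tends to zero.

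**Risk in terms of leaf diameters.** Define
$$D_N=\sup\ \mathbb E\,\frac1N\sum_{\text{leaves }\sigma}\operatorname{diam}(A_\sigma\cap\mathbb B),$$
where the supremum is over all splitting rules, admissible or not, that produce at most $N$ leaves. This number depends only on $N$, $\nu$ and $F$.

**Lemma 1.** *Let $\nu$ be regular, let the rules be $k$-admissible, and put $N=\lfloor n/k\rfloor$. Let $R>0$ and $\beta\in(0,1]$. Let $\varphi:\mathbb R^d\to[0,1]$ be measurable, with $|\varphi(x)-\varphi(x')|\le\Lambda\|x-x'\|^\beta$ on $R\mathbb B$. Then*
$$\mathbb E\|\hat f_n-f\|_1\le2\|f-\varphi\|_1+2\,\mathbb P(\|X\|>R)+4\Lambda(RD_N)^\beta+C\sqrt{\frac{\log(eFk)}k}.$$

The last term contains no factor $\log n$ because, once the directions are fixed, partitions can be counted through the sizes of their cells. This device is familiar from the analysis of statistically equivalent blocks [11, 15].

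**Shrinking of the leaves.** The next theorem identifies the laws under which no splitting rule can keep the leaves long.

**Theorem 2.** *For every fixed $F$, we have $D_N\to0$ if and only if $\nu$ is regular.*

For axis-parallel median trees, one proves shrinking by summing side lengths over the leaves (see [11, Ch. 20] and [3]). We sum each of the $d$ intrinsic volumes instead. Let $K_\sigma$ be the intersection of $\mathbb B$ with the closed half-spaces along the path to $\sigma$, so that $A_\sigma\cap\mathbb B\subset K_\sigma$. Put
$$S_j=\sum_{\text{leaves }\sigma}V_j(K_\sigma).$$
The *interface* of the cut at $\sigma$ is $I_\sigma=K_{\sigma0}\cap K_{\sigma1}$. Its *thickness* $h_\sigma$ is the smaller of the widths of $K_{\sigma0}$ and $K_{\sigma1}$ in the direction $v_\sigma$. We set $h_\sigma=0$ if $I_\sigma$ is empty.

**Lemma 2.** *Every tree with at most $N$ leaves satisfies $S_d=V_d(\mathbb B)$. Moreover, for $1\le j<d$ and $0<\theta<1$,*
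$$S_j=V_j(\mathbb B)+\sum_{\text{cuts }\sigma}V_j(I_\sigma),\tag{1}$$
$$\sum_{\text{cuts }\sigma}\big(h_\sigma V_j(I_\sigma)\big)^\theta\le\frac{CN}{1-\theta}\Big(\frac{S_{j+1}}N\Big)^\theta.\tag{2}$$

Thus the contribution of thick cuts to $S_j$ is controlled by $S_{j+1}$. Thin cuts are controlled by the randomness of their direction.

**Lemma 3.** *Let $\omega(h)=\sup_K\int\operatorname{diam}\operatorname{Cap}(K,v,h)\,d\nu(v)$, where $K$ ranges over the nonempty compact convex subsets of $\mathbb B$. If $\nu$ is regular, then $\omega(h)\to0$ as $h\to0$.*

These two lemmas give $\mathbb ES_j=o(N)$ by downward induction on $j$. The case $j=1$ bounds the diameters, and Lemma 1 then yields Theorem 1.

**Sparse directions.** If $L<d$, a candidate of Forest-RC is orthogonal to a given axis with positive probability. The conclusion of Theorem 1 then fails.

**Proposition 1.** *Suppose that $\nu(u^\perp)>0$ for some unit vector $u$. There is a law of $(X,Y)$, with $X$ uniform on a cube and $f$ smooth, with the following property. Whenever $k\to\infty$ and $k/n\to0$, some $k$-admissible rules, run on the sample itself, give $\liminf_n\mathbb E\|\hat f_n-f\|_1\ge1/8$ for any number of trees.*

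So the directions of Forest-RC give universal consistency under all admissible rules exactly when $L=d$. In the plane, a general law $\nu$ does so exactly when it has no atoms.

## 5 Rates of convergence

### 5.1 Upper bound

Put $q=d(d+1)/2$.

**Theorem 3.** *If $\nu$ has density at most $b$ with respect to $\nu_0$, then $D_N\le C\sqrt{bF}\,N^{-1/q}$.*

Lemma 1 with $\varphi=f$ and $R=1$ turns this into a risk bound.

**Corollary 1.** *Suppose in addition that $\mu$ is supported in $\mathbb B$ and that $f$ is $\beta$-Hölder there, with $\beta\le1$. Let $k=\lceil n(\log n/n)^{q/(2\beta+q)}\rceil$. Then, uniformly over $k$-admissible rules,*
$$\mathbb E\|\hat f_n-f\|_1=O\big((\log n/n)^{\beta/(2\beta+q)}\big).$$

Theorem 3 rests on a quantitative form of Lemma 3. For a compact convex $K\subset\mathbb B$, let $W_j(K,v,h)$ be the supremum of $V_j(K\cap H)$ over the hyperplanes $H$ normal to $v$ that cut $K$ with thickness at most $h$.

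**Lemma 4.** *For $1\le j<d$ and $h>0$, we have $\int W_j(K,v,h)^2\,d\nu_0(v)\le Ch^j$.*

Its proof combines Macbeath regions with polarity, two tools from the approximation of convex bodies by polytopes [1, 2].

### 5.2 Lower bounds

A grid with $N$ cells has diameters of order $N^{-1/d}$. Arbitrary thresholds can do much worse, and $q$ cannot be replaced by any constant multiple of $d$.

**Theorem 4.** *Let $\nu=\nu_0$ and $F=1$. Then $D_N\ge cN^{-1/q_-}$, where*
$$q_-=\max\Big\{\frac{2d(d+1)}{d+2},\ \frac{d^{6/5}}{11}\Big\}.$$
*In particular, $D_N$ is of exact order $N^{-1/3}$ in the plane.*

The construction repeats one operation, which peels a box along nested paraboloids. Let $\varepsilon\in(0,1)$ be a small parameter. For $\alpha\in[0,\infty)^d$, write $|\alpha|=\sum_i\alpha_i$. A *box of type $\alpha$* is a subset of $\mathbb B$ of the form
$$z+\Big\{\sum_iu_ie_i:\ |u_i|\le c\,\varepsilon^{\alpha_i}\Big\},$$
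where the matrix with columns $e_i$ and its inverse have norm at most $C$.

**Lemma 5.** *Let $\nu=\nu_0$, and suppose that an unexamined leaf contains a box of type $\alpha$. Let $\eta\ge\alpha_1$ and $J\subset\{i\ge2:\alpha_i\le\eta\}$, with $\alpha_1=0$ if $J\ne\emptyset$. Define*
$$\alpha'_1=\eta,\qquad\alpha'_i=\frac{\alpha_i+\eta}2\ \ (i\in J),\qquad\alpha'_i=\alpha_i\ \ \text{otherwise},$$
*and put $w=\sum_{i\ge2,\,i\notin J}(\eta-\alpha_i)_+$. Some rule cuts from this leaf $M\asymp\varepsilon^{|\alpha|-|\alpha'|}$ new leaves, each containing a box of type $\alpha'$, using $O(M\varepsilon^{-w})$ cuts in expectation. All constants, including those of the new boxes, are independent of $\varepsilon$.*

**Remark 2.** Theorem 4 concerns diameters, and its rules place no constraint on leaf sizes. It limits what can be improved in Theorem 3. It is not a lower bound on the risk of Forest-RC.

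## 6 Outlook

Several questions remain. The exact exponent of $D_N$ is unknown for $d\ge3$. For $d=3$, our bounds place $D_N$ between the orders $N^{-5/24}$ and $N^{-1/6}$. The rule in Proposition 1 is built to fail, so it does not decide the behavior of the CART criterion for $1<L<d$. Our results also do not cover fully grown trees, where any consistency would have to come from averaging. Lastly, it would be useful to replace $d$ in Theorem 3 by the dimension of a manifold supporting the data.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. In *SODA*, 2012.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[3] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[4] G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9, 2008.

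[5] G. Biau and E. Scornet. A random forest guided tour. *TEST*, 25, 2016.

[6] L. Breiman. Random forests. *Machine Learning*, 45, 2001.

[7] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[8] M. D. Cattaneo, R. Chandak, and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. *Annals of Statistics*, 52, 2024.

[9] C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50, 2022.

[10] S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *STOC*, 2008.

[11] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] H. Ishwaran. The effect of splitting on random forests. *Machine Learning*, 99, 2015.

[13] S. Kpotufe. Escaping the curse of dimensionality with a tree-based regressor. In *COLT*, 2009.

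[14] A. Li, R. Perry, C. Huynh, T. M. Tomita, R. Mehta, J. Arroyo, J. Patsolic, B. Falk, and J. T. Vogelstein. Manifold oblique random forests: Towards closing the gap on convolutional deep networks. arXiv:1909.11799.

[15] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24, 1996.

[16] N. Meinshausen. Quantile regression forests. *Journal of Machine Learning Research*, 7, 2006.

[17] E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[19] E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43, 2015.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

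[21] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113, 2018.

[22] H. Zhan, Y. Liu, and Y. Xia. Consistency of oblique decision tree and its boosting and random forest. arXiv:2211.12653.

## A Proofs

The upper bounds on $D_N$ use the randomness of the directions through one inequality. A tree with at most $N$ leaves has fewer than $2N$ nodes. When a node is picked, $K_\sigma$ is determined by the past and its candidates are independent of the past. Let $\Phi(K,v)\ge0$ be measurable, and bound its value at the chosen direction by its sum over the $F$ candidates. This gives
$$\mathbb E\sum_{\text{cuts }\sigma}\Phi(K_\sigma,v_\sigma)\le2NF\sup_K\int\Phi(K,v)\,d\nu(v).\tag{3}$$

### Proof of Lemma 1

By convexity, it suffices to treat one tree $\hat f$. Let $P$ be the law of $(X,Y)$, $P_n$ the empirical measure of the sample, and $P^*$ that of the training points.

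*Uniform deviations.* Condition on all candidates. Let $\mathcal G$ be the class of functions $\mathbb R^d\to[-1,1]$ that are constant on the leaves of some tree with at most $N$ leaves built from these candidates. This class does not depend on the data.

Fix any $n$ points. Their partition by such a tree is determined by the shape of the tree, the candidate used at each cut, and the number of points in each leaf. Indeed, the number of points below a threshold determines which points they are. So there are at most
$$4^NF^N\binom{n+N}N\le(8eFn/N)^N$$
partitions. For each partition, a linear functional of the leaf values is maximized at one of $2^N$ sign patterns. By Massart's finite class lemma, the Rademacher average of $\mathcal G$ on these points is at most
$$\sqrt{\frac{2N\log(16eFn/N)}n}\le\sqrt{\frac{2\log(16eFk)}k}.$$

Now let $\psi(x,y,a)$ be bounded and $1$-Lipschitz in $a\in[-1,1]$. Apply symmetrization and contraction [20, Ch. 26] to $P-P_n$. In the bootstrap case, apply them also to $P_n-P^*$, conditionally on the sample. We obtain
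$$\mathbb E\sup_{g\in\mathcal G}(P-P^*)\,\psi(X,Y,g(X))\le C\sqrt{\frac{\log(eFk)}k}.\tag{4}$$
This inequality does not use the regularity of $\nu$.

*Decomposition.* Let $\Delta_1$ and $\Delta_2$ be the suprema in (4) for $\psi=|a-\varphi(x)|$ and $\psi=-a(y-\varphi(x))$. Let $\bar\varphi$ be the function whose value on each leaf is the $P^*$-average of $\varphi$ there. Since $\hat f\in\mathcal G$,
$$\|\hat f-f\|_1\le\|f-\varphi\|_1+\Delta_1+P^*|\hat f-\bar\varphi|+P^*|\bar\varphi-\varphi|.$$
The function $g=\operatorname{sign}(\hat f-\bar\varphi)$ also belongs to $\mathcal G$. Hence
$$P^*|\hat f-\bar\varphi|=P^*[g\,(Y-\varphi)]\le P[g\,(Y-\varphi)]+\Delta_2\le\|f-\varphi\|_1+\Delta_2.$$

*Approximation.* Since $\nu(u^\perp)=0$ for all $u\ne0$, distinct training points almost surely have distinct projections on every candidate. Consider a leaf with $m\ge2k$ points. As no cut is allowed, the $k$-th and $(m-k+1)$-th smallest projections on a candidate are equal. So in every leaf, all but at most $2k$ of the training points sit at a single location.

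For a leaf $A$, choose $x_A$ to be that location if it lies in $R\mathbb B$. Otherwise choose any training point of $A\cap R\mathbb B$, or any point at all if there is none. In each case, at most $2k$ training points of $A\cap R\mathbb B$ differ from $x_A$. Therefore
$$P^*|\bar\varphi-\varphi|\le2\sum_AP^*\big[\mathbf 1_A|\varphi-\varphi(x_A)|\big]\le2P^*(\|X\|>R)+\frac{4k\Lambda}n\sum_A\operatorname{diam}(A\cap R\mathbb B)^\beta.$$
We have $k/n\le1/N$. By Jensen's inequality and rescaling by $R$, the last term has expectation at most $4\Lambda(RD_N)^\beta$. Taking expectations and using (4) completes the proof. ∎

### Proof of Lemma 2

At every cut,
$$V_j(K_{\sigma0})+V_j(K_{\sigma1})=V_j(K_\sigma)+V_j(I_\sigma).$$
Summing over the cuts gives (1). It also gives $S_d=V_d(\mathbb B)$, because $V_d(I_\sigma)=0$. The same identity shows that $V_j(K_\sigma)$ is at most the sum of $V_j$ over the leaves below $\sigma$.

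Put $m_\sigma=\min\{V_{j+1}(K_{\sigma0}),V_{j+1}(K_{\sigma1})\}$. We claim that
$$h_\sigma V_j(I_\sigma)\le Cm_\sigma.\tag{5}$$
We may assume that $I_\sigma$ has dimension at least $j$. By John's theorem, $I_\sigma$ contains an ellipsoid, with semi-axes $a_1\ge a_2\ge\cdots$, whose dilation by $d$ about its center contains $I_\sigma$. So $I_\sigma$ lies in a rectangular box with sides $2da_i$. The value of $V_j$ on a box is the $j$-th elementary symmetric polynomial of its sides, whence $V_j(I_\sigma)\le Ca_1\cdots a_j$.

It follows that $I_\sigma$ contains a $j$-dimensional ellipsoid of volume at least $cV_j(I_\sigma)$. Each child contains a cone over this ellipsoid whose apex is at distance at least $h_\sigma$ from the cutting hyperplane. This cone has $(j+1)$-dimensional volume at least $ch_\sigma V_j(I_\sigma)$, which proves (5).

Next, given any $\ell$ cut nodes, we can find at least $\ell$ of their children such that none is an ancestor of another. To see this, process the nodes in order of increasing depth. At each one, add its two children to the collection and remove the member, if any, that is the node itself or an ancestor of it. There is at most one such member, so the collection grows at every step.

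Apply this to the $\ell$ cuts with the largest values of $m_\sigma$. The selected children have disjoint sets of leaves below them, so the $\ell$-th largest value is at most $S_{j+1}/\ell$. Consequently
$$\sum_\sigma m_\sigma^\theta\le S_{j+1}^\theta\sum_{\ell\le N}\ell^{-\theta}\le\frac{S_{j+1}^\theta N^{1-\theta}}{1-\theta}.$$
Together with (5), this proves (2). ∎

### Proof of Lemma 3

Suppose that the integrals stay above some $\delta>0$ along sequences $h_m\to0$ and $K_m\subset\mathbb B$. By Blaschke's selection theorem, we may assume that $K_m$ converges in Hausdorff distance to a compact convex set $K$.

For each $v$, any limit point of a sequence $x_m\in\operatorname{Cap}(K_m,v,h_m)$ belongs to $\operatorname{Cap}(K,v,0)$. Hence
$$\limsup_m\operatorname{diam}\operatorname{Cap}(K_m,v,h_m)\le\operatorname{diam}\operatorname{Cap}(K,v,0).$$
The right side vanishes for $\nu$-almost every $v$. All diameters are at most $2$, so the integrals tend to zero by dominated convergence. This is a contradiction. ∎

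### Proof of Theorem 2

*Sufficiency.* Let $s_j(N)$ be the supremum of $\mathbb ES_j/N$ over the rules with at most $N$ leaves. Then $s_d(N)=V_d(\mathbb B)/N$. Fix $j<d$ and $h>0$, and consider a cut with nonempty interface.

If $h_\sigma\le h$, then $I_\sigma$ lies in one of the caps $\operatorname{Cap}(K_\sigma,\pm v_\sigma,h)$, and $V_j(I_\sigma)\le C\operatorname{diam}I_\sigma$. Note that $\operatorname{Cap}(K,-v,h)=-\operatorname{Cap}(-K,v,h)$. By (3), these cuts contribute at most $CNF\omega(h)$ to $\mathbb ES_j$.

If $h_\sigma>h$, then $V_j(I_\sigma)\le V_j(\mathbb B)$ gives
$$V_j(I_\sigma)\le C\big(h_\sigma V_j(I_\sigma)/h\big)^{1/2}.$$
We sum this using (2) with $\theta=1/2$. With (1) and Jensen's inequality, the two cases give
$$s_j(N)\le C\Big(\frac1N+F\omega(h)+\sqrt{\frac{s_{j+1}(N)}h}\Big).$$
Let $N\to\infty$ and then $h\to0$. By Lemma 3, $s_{j+1}(N)\to0$ implies $s_j(N)\to0$. Downward induction gives $D_N\le s_1(N)\to0$.

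*Necessity.* If $\nu$ is not regular, then after rescaling there is a compact convex $K\subset\frac12\mathbb B$ with
$$\delta=\int\operatorname{diam}\operatorname{Cap}(K,v,0)\,d\nu(v)>0.$$
Put $K^t=K+\frac{N-t}{2N}\mathbb B$. At step $t=1,\dots,N-1$, the rule examines a cell containing $K^{t-1}$. It cuts along the first candidate $v$ at the threshold $\max_{K^t}\langle v,\cdot\rangle$.

The lower child contains $K^t$ and is examined next. The upper child stays a leaf. It contains $\operatorname{Cap}(K^{t-1},v,0)$, which is a translate of $\operatorname{Cap}(K,v,0)$ lying in $\mathbb B$. Thus $D_N\ge\delta(N-1)/N$. ∎

### Proof of Theorem 1

Apply Lemma 1 with a Lipschitz function $\varphi$ and a fixed $R$. Since $N=\lfloor n/k\rfloor\to\infty$, Theorem 2 gives $D_N\to0$. Since $k\to\infty$, the last term of the lemma also vanishes. Hence
$$\limsup_n\mathbb E\|\hat f_n-f\|_1\le2\|f-\varphi\|_1+2\,\mathbb P(\|X\|>R).$$
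The function $f$ can be approximated in $L^1(\mu)$ by Lipschitz functions with values in $[0,1]$, and $R$ can be taken arbitrarily large. So the limit is zero. ∎

### Proof of Proposition 1

Let $p=\nu(u^\perp)$, and choose coordinates in which $u$ is the last axis. Fix integers $M\ge16/p$ and $m\ge32M/\pi$. Let $X$ be uniform on $[0,1]^d$, put $\chi(x)=\sin(2\pi mx_d)$, and let $Y=f(X)$ with $f=(1+\chi)/2$. Almost surely, the sample points have distinct projections on all candidates.

For large $n$, let $r\ge0$ be the integer with $Mk\le n2^{-r}<2Mk$. In a first phase, the rule treats each node with at least $2k$ points as follows.

- If the first candidate is orthogonal to $u$, it halves the points along that candidate.
- Otherwise it cuts off exactly $k$ points along that candidate. They form a *peeled leaf*.

Apart from peeled leaves, this phase ends at a node once it has fewer than $2k$ points or lies below $r$ halvings. Call these nodes *cores*, and finish them with arbitrary admissible cuts. A core holds at most $2Mk$ points, so it is divided into at most $2M$ leaves.

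Each cut of the first phase is a halving with conditional probability $p$, and there are fewer than $2^r$ halvings. So the expected number of peeled leaves is at most $2^r/p$. The expected fraction of sample points in them is at most $1/(Mp)\le1/16$. By (4), their union has expected $\mu$-measure at most $1/16+o(1)$.

The halving hyperplanes are parallel to $u$. A line parallel to $u$ therefore meets at most one core, and it meets each leaf of that core in an interval. The integral of $\chi$ over any such interval is at most $1/(\pi m)$ in absolute value. Hence every tree, and by linearity the forest, satisfies
$$\mathbb E\int\hat f_n\,\chi\,d\mu\le\frac{2M}{\pi m}+\frac1{16}+o(1)\le\frac18+o(1).$$
Since $\int f\chi\,d\mu=1/4$ and $|\chi|\le1$, the claim follows. ∎

### Proof of Lemma 4

For $h>1$ the claim follows from $W_j\le V_j(\mathbb B)$. Assume $h\le1$ and put $p=j+1$.

*Volumes of caps.* Let $Q\subset\mathbb R^p$ be a convex body inside the ball of radius $2$, and let $Q_v=\operatorname{Cap}(Q,v,2h)$. We show that, for $v$ uniform on the unit sphere of $\mathbb R^p$,
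$$\mathbb E\operatorname{vol}(Q_v)^2\le Ch^{p+1}.\tag{6}$$

For $z$ interior to $Q$, let $M_z=\{w:z+w\in Q,\ z-w\in Q\}$ be the Macbeath region of $z$, centered at the origin. Write a pair of points of $Q_v$ as $z\pm w$. Then $z\in Q_v$ and $w\in M_z$, so
$$\operatorname{vol}(Q_v)^2\le2^p\int_{Q_v}\operatorname{vol}(M_z)\,dz,\qquad\text{and hence}\qquad\mathbb E\operatorname{vol}(Q_v)^2\le2^p\int_Q\mathbb P(z\in Q_v)\operatorname{vol}(M_z)\,dz.$$

If $z\in Q_v$, then $|\langle v,w\rangle|\le2h$ for every $w\in M_z$. So the segment from $0$ to $v$ lies in $2hM_z^\circ$, where $M_z^\circ$ is the polar body. Comparing volumes gives
$$\mathbb P(z\in Q_v)\le Ch^p\operatorname{vol}(M_z^\circ).$$
The Blaschke–Santaló inequality [18] states that, among origin-symmetric convex bodies $M$, the product $\operatorname{vol}(M)\operatorname{vol}(M^\circ)$ is maximized by the ball. The integrand is therefore at most $Ch^p$.

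The integrand vanishes unless $z$ is within $2h$ of $\partial Q$. The volume of such points of $Q$ is at most $2h$ times the surface area of $Q$, hence at most $Ch$. This proves (6).

*Reduction to dimension $p$.* Let $E$ be a $p$-dimensional subspace containing $v$, with orthogonal projection $\pi_E$. Put $Q^E=\pi_E(K+h\mathbb B)$. Let $H$ be normal to $v$ and lie at most $h$ below the maximum of $\langle v,\cdot\rangle$ on $K$.

The set $\pi_E(K\cap H)$ lies in $Q^E$, at a level between $h$ and $2h$ below the maximum on $Q^E$. The cone over it with apex at a maximizer lies in $Q^E_v$. Therefore
$$\operatorname{vol}_j\big(\pi_E(K\cap H)\big)\le\frac ph\operatorname{vol}_p(Q^E_v).$$

Let $E$ be uniform among the $p$-dimensional subspaces containing $v$. By Kubota's formula inside $H$, the mean of the left side is a constant multiple of $V_j(K\cap H)$. Jensen's inequality then gives
$$\sup_HV_j(K\cap H)^2\le Ch^{-2}\,\mathbb E_E\operatorname{vol}_p(Q^E_v)^2.$$

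When $v\sim\nu_0$, the pair $(v,E)$ can be generated by drawing $E$ uniformly and then drawing $v$ uniformly on the unit sphere of $E$. By (6), the right side has mean at most $Ch^{p-1}=Ch^j$. Hyperplanes near the minimum of $\langle v,\cdot\rangle$ are handled by replacing $v$ with $-v$. ∎

### Proof of Theorem 3

Put $\Gamma=bF\ge1$, and fix a rule with at most $N$ leaves. We prove by downward induction that
$$\frac{\mathbb ES_j}N\le C\sqrt\Gamma\,N^{-\frac{j(j+1)}{d(d+1)}}.\tag{7}$$
The case $j=d$ is in Lemma 2, and the case $j=1$ gives the theorem.

Fix $j<d$, and let $B$ be the right side of (7) for $j+1$. Define $a,h>0$ by $a^2=\Gamma h^j$ and $ah=B$. Then
$$a=\Gamma^{\frac1{j+2}}B^{\frac j{j+2}}\le C\sqrt\Gamma\,N^{-\frac{j(j+1)}{d(d+1)}}.$$

For each cut, define $Z_\sigma\ge0$ by
$$Z_\sigma^2=a^{-2}\sum_{i\ge0}4^{-ij}\,W_j(K_\sigma,v_\sigma,2^ih)^2.$$
By (3) and Lemma 4,
$$\mathbb E\sum_\sigma Z_\sigma^2\le CN\,\Gamma h^ja^{-2}\sum_{i\ge0}2^{-ij}\le CN.\tag{8}$$

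Consider one cut, and write $y=V_j(I_\sigma)/a$, $u=h_\sigma/h$ and $Z=Z_\sigma$. If $u\le1$, then $y\le Z\le1+Z^2$. If $u>1$, choose $i$ with $2^{i-1}<u\le2^i$. Then $y\le2^{ij}Z\le(2u)^jZ$, so $y^{j+1}\le2^jZ(uy)^j$. With $\theta=2j/(2j+1)$, the weighted arithmetic–geometric mean inequality gives
$$y\le2\,(Z^2)^{\frac1{2j+2}}\big((uy)^\theta\big)^{\frac{2j+1}{2j+2}}\le2Z^2+2(uy)^\theta.$$

Since $uy=h_\sigma V_j(I_\sigma)/B$, in both cases
$$\frac{V_j(I_\sigma)}a\le1+2Z_\sigma^2+2\Big(\frac{h_\sigma V_j(I_\sigma)}B\Big)^\theta.$$
Sum over the cuts and take expectations. The second term contributes at most $CN$ by (8). So does the third, by (2), Jensen's inequality and $\mathbb ES_{j+1}\le NB$. Hence (1) gives $\mathbb ES_j\le V_j(\mathbb B)+CNa$, which implies (7). ∎

### Proof of Lemma 5

We work in the coordinates $u$ of the box, whose half-sides are $a_i=c\varepsilon^{\alpha_i}$. For $i\ge2$, put $b_i=c\varepsilon^{\alpha'_i}\le a_i$ with the same $c$. Put $h=c'\varepsilon^\eta$, where $c'$ is a small constant. Sums and products below run over $i\ge2$, and $\|u\|_b^2=\sum u_i^2/b_i^2$.

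*Targets.* Let $G$ be the grid of points $g=(g_i)_{i\ge2}$ with $g_i\in4db_i\mathbb Z$ and $|g_i|\le a_i/2$. Then $|G|\asymp\prod a_i/b_i$, and $g_i=0$ for $i\notin J$. For $g\in G$, the function
$$\psi_g(u)=u_1+h\|u\|_b^2-h\|u-g\|_b^2$$
is affine, with slope $2hg_i/b_i^2$ in $u_i$. These slopes are bounded, because $ha_i/b_i^2=c'/c$ for $i\in J$.

For $1\le\ell\le\lceil\varepsilon^{\alpha_1-\eta}\rceil$, define the *target*
$$T_{\ell,g}=\big\{u:\ |u_i-g_i|\le b_i/2\ \ (i\ge2),\ \ |\psi_g(u)+4d\ell h|\le h\big\}.$$
The quantities $\ell h$ and $ha_i^2/b_i^2$ are at most $2c'\varepsilon^{\alpha_1}$. For $i\in J$, this uses $\alpha_1=0$. So for $c'$ small enough, all targets lie in the original box. Since the slopes are bounded, each target contains a box of type $\alpha'$.

*Separation.* Let $\chi(u)=\psi_g(u)+\sum\delta_i(u_i-g_i)$, where $|\delta_i|\le\min(1,h/b_i)$. We claim that a level set of $\chi$ strictly separates $T_{\ell,g}$ from all other targets $T_{\ell',g'}$ with $\ell'\ge\ell$.

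Write $\rho=\|u-g\|_b$, so that $|\chi-\psi_g|\le h\sqrt d\,\rho$. On $T_{\ell,g}$ we have $\rho\le\sqrt d/2$, and thus
$$\chi/h\ge-4d\ell-1-d/2.$$
On $T_{\ell',g'}$, the identity $\psi_g=\psi_{g'}+h\|u-g'\|_b^2-h\rho^2$ gives
$$\chi/h\le-4d\ell'+1+d/4+\sqrt d\,\rho-\rho^2.$$
If $\ell'>\ell$, we use $\sqrt d\,\rho-\rho^2\le d/4$. If $\ell'=\ell$ and $g'\ne g$, then $\rho\ge3d$ and $\sqrt d\,\rho-\rho^2\le-6d^2$. In both cases the upper bound is strictly smaller than the lower bound, which proves the claim.

*The rule.* Process the layers $\ell$ in increasing order. Up to a nonzero factor, a candidate direction defines a linear form $u_1+\sum s_iu_i$. Since the basis of the box is well conditioned, $s$ has a density bounded below on every fixed bounded set.

Say that the candidate *serves* $g$ if $|s_i-2hg_i/b_i^2|\le\min(1,h/b_i)$ for all $i\geq 2$. If it serves a remaining target of the current layer, cut that target off, using the separation above. Otherwise *pass*: cut by a hyperplane that misses $\mathbb B$, which costs one cut and provides a fresh candidate. Move to the next layer after $\lceil|G|/2\rceil$ targets have been cut off. This produces
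$$M=\lceil\varepsilon^{\alpha_1-\eta}\rceil\,\lceil|G|/2\rceil\asymp\varepsilon^{|\alpha|-|\alpha'|}$$
leaves, each containing a target.

The sets of slopes serving different $g$ are disjoint and lie in a fixed bounded set. At every attempt, at least $|G|/2$ targets of the layer remain. So each attempt succeeds with conditional probability at least
$$c\prod\frac{a_i}{b_i}\min\Big(1,\frac h{b_i}\Big)\asymp\varepsilon^w.$$
Indeed, the $i$-th factor has order $1$ for $i\in J$, and order $\varepsilon^{(\eta-\alpha_i)_+}$ otherwise. The expected number of cuts is therefore $O(M\varepsilon^{-w})$. ∎

### Proof of Theorem 4

Start with one box of type $0$. A *move* applies Lemma 5 to all current boxes, with any chosen coordinate, the *axis*, in the role of the first. After a move to type $\alpha'$ there are of order $\varepsilon^{-|\alpha'|}$ boxes. The move takes $O(\varepsilon^{-|\alpha'|-w})$ cuts in expectation, and we call $|\alpha'|+w$ its *cost*. A move with $J=\emptyset$ simply *raises* one coordinate to $\eta$.

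Suppose that a fixed finite sequence of moves, each of cost at most $1$, ends at a type $\alpha$ with $|\alpha|=1$. The expected number of cuts is at most $C/\varepsilon$. For large $N$, take $\varepsilon=2C/(N-1)$ and stop if $N$ leaves are reached. By Markov's inequality, the construction finishes with probability at least $1/2$. It then has at least $cN$ leaves whose intersections with $\mathbb B$ have diameter at least $c\varepsilon^{\min_i\alpha_i}$. Thus
$$D_N\ge cN^{-\min_i\alpha_i}.\tag{9}$$
Small $N$ are covered by $D_N\ge2/N$.

*First sequence.* Let $\lambda=1/d$. Raise the coordinates $3,\dots,d$ to $\lambda$, one at a time. Each of these moves has cost $d\lambda=1$. Then make the move with axis $1$, $J=\{2,\dots,d\}$ and $\eta=\lambda(d+2)/(d+1)$. It has $w=0$ and
$$|\alpha'|=\eta+\frac\eta2+(d-2)\frac{\eta+\lambda}2=1.$$
Since $\alpha'_2=\eta/2=\frac{d+2}{2d(d+1)}$, inequality (9) gives the first bound.

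*Second sequence.* Let $d=4^r$ with $r\ge1$. We run stages $j=r,r-1,\dots,2$. At the start of stage $j$, the following conditions hold for a number $\lambda_j$.

- There are $4^j$ *active* coordinates. All are at most $\lambda_j$, and at least $4^{j-1}+1$ of them are zero.
- The other coordinates are *frozen*, and their sum is $1-4^j\lambda_j$.

Initially $\lambda_r=1/d$. We check below that frozen coordinates are at least as large as every later value of $\eta$, so they never contribute to $w$.

Put $t=4^{j-2}$. Divide $4t+1$ zero active coordinates into one axis, a set $Q$ of size $3t-1$ and a set $U$ of size $t+1$. Let $P$ be the other $12t-1$ active coordinates. Raise each coordinate in $P$ to $\lambda_j$. Each of these moves has cost $1$. Then make the move with the chosen axis, $J=P\cup Q$ and
$$\eta_j=\frac{20t+1}{17t+2}\,\lambda_j\in\Big[\lambda_j,\ \frac{20}{17}\lambda_j\Big].$$
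The active coordinates contribute
$$\eta_j+(12t-1)\frac{\eta_j+\lambda_j}2+(3t-1)\frac{\eta_j}2+(t+1)\eta_j=16t\lambda_j$$
to the cost of this move, so its cost is $1$.

Freeze the axis and $P$, whose values are at least $\lambda_j$. Define $\lambda_{j-1}$ by
$$4t\lambda_{j-1}=(3t-1)\frac{\eta_j}2+(t+1)\eta_j,\qquad\text{that is,}\qquad\lambda_{j-1}=\frac{5t+1}{8t}\,\eta_j.$$
Since $\lambda_{j-1}\ge\eta_j/2$, both conditions hold for $j-1$ with active set $Q\cup U$. Moreover,
$$\lambda_{j-1}\le\frac{25}{34}\Big(1+\frac1{5t}\Big)\lambda_j<\lambda_j.\tag{10}$$
For $j\ge3$ we have $t\ge4$, so $\eta_{j-1}\le\frac{20}{17}\cdot\frac{25}{34}\cdot\frac{21}{20}\lambda_j<\lambda_j$. This verifies the claim about frozen coordinates.

Finally, raise the last four active coordinates to $\lambda_1$. These moves have cost $1$ and end at a type with $|\alpha|=1$. By (10) and $34/25>4^{1/5}$,
$$\min_i\alpha_i\le\lambda_1\le\frac1d\Big(\frac{25}{34}\Big)^{r-1}e^{4/15}\le2d^{-6/5}.$$

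For general $d\ge4$, run this construction in a subspace of dimension $4^r$, where $d/4<4^r\le d$. The normalized projection of a uniform direction onto that subspace is again uniform. Since $2\cdot4^{6/5}<11$, inequality (9) gives $D_N\ge cN^{-11/d^{6/5}}$. For $d\le3$, the first bound is the stronger one. For $d=2$ we have $q_-=q=3$, which matches Theorem 3. ∎
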